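\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\lpii}{\mbox{\L}\Pi\frac{1}{2}}
\newcommand{\chalf}{\overline{1/2}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\sER}{\mbox{\rm succ-}\exists\mathbb{R}}
\newcommand{\ERPP}{\exists\mathbb{R}^{\mathrm{PP}}}
\newcommand{\ARPP}{\forall\mathbb{R}^{\mathrm{PP}}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{The Exact Complexity of Equilibria in Expectation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that deciding whether an Expectation Game has a Nash equilibrium, a problem placed in 2-EXPTIME by Godo and Marchioni, is complete for $\sER$, the analogue of NEXP over the reals. Hardness holds already for two players with Boolean payoffs and one fixed pair of polynomial goals. For two players whose goals use neither product nor division, the problem is NEXP-complete. We also show that checking a rational profile, given by listing its supports and probabilities, is complete for the universal theory of the reals with a PP oracle, and is coNP-complete for every fixed number of players.
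\end{abstract}

\section{Introduction}

An agent may judge a situation by how her prospects compare with those of her rivals. A firm, for instance, may accept a lower expected profit in exchange for a larger share of the expected profit of the whole market. Such a preference is not linear in the probabilities with which the firms choose their actions. An equilibrium may then fail to exist, and it becomes a computational problem to tell whether there is one.

Expectation Games were introduced by Godo and Marchioni \cite{GM13,GM14} as a logical model of these situations. Payoffs are specified by formulas of a finite-valued logic, as in \L ukasiewicz games \cite{MW14}, and each player maximises a piecewise rational function of all the expected payoffs, called her goal. According to the complexity theorems of \cite{GM14}, the existence of an equilibrium is decidable in 2-EXPTIME, and a given rational profile can be checked in PSPACE. No lower bounds are given there, and we know of no later improvement.

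In this work, we determine the complexity of both problems. Our main result is that the existence problem is complete for the class $\sER$ of \cite{ZBL23,BDLZ24}, which lies between NEXP and EXPSPACE. The lower bound needs only two players, payoffs in $\{0,1\}$, and two polynomial goals of degree six that do not depend on the input. With two players and goals that use neither product nor division, the problem is NEXP-complete. Checking a rational profile, given by listing its supports and probabilities, is $\ARPP$-complete, and it is coNP-complete when the number of players is fixed.

The closest earlier results concern players who maximise their own expectation. Deciding whether some equilibrium meets given payoff bounds is NEXP-complete for two-player circuit games, as shown by Schoenebeck and Vadhan \cite{SV12}, and for two-player Boolean games, as shown by Ianovski and Ong \cite{IO18}. With unboundedly many players, checking a profile is $\mathrm{coNP}^{\#\mathrm{P}}$-hard in both models \cite{SV12,Ia16}. We take from these works the idea of storing an exponentially long witness in a mixed strategy, to be inspected by the opponent. Hardness for the theory of the reals is known for questions about classical games with three players \cite{SS17}, while the corresponding two-player questions are in NP for games in normal form. For nonlinear preferences, equilibria can fail to exist in multi-objective games \cite{RMZRN20}, and existence is NP-hard for two players under various risk valuations \cite{MM15}. Our construction shows that two players with fixed nonlinear goals can enforce arbitrary polynomial equations. Their possible deviations impose convex quadratic inequalities, and the outcome of the game makes all these inequalities tight.

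\section{Logical Background}

The connectives of \L ukasiewicz logic have the following truth functions on $[0,1]$:
\[
\begin{array}{lll}
\neg a=1-a, & a\to b=\min(1,1-a+b), & a\,\&\,b=\max(0,a+b-1),\\
a\land b=\min(a,b), & a\oplus b=\min(1,a+b), & a\leftrightarrow b=1-|a-b|,\\
a\lor b=\max(a,b), & a\ominus b=\max(0,a-b). &
\end{array}
\]
By McNaughton's Theorem, together with the constant $\overline0$ they define exactly the continuous piecewise linear functions $[0,1]^n\to[0,1]$ with integer coefficients \cite{CDM00}. The logic \L$_k^c$, for $k\ge1$, has the truth values $L_k=\{0,\frac1k,\dots,1\}$ and a constant for each of them. On $L_k$, the $k$-fold sum $kp=p\oplus\dots\oplus p$ equals $0$ when $p=0$ and $1$ otherwise. Substituting $kp$ for each variable $p$ therefore lets us use Boolean formulas in every \L$^c_k$.

The logic $\lpii$ \cite{EGM01} adds to \L ukasiewicz logic the constant $\chalf$, the product $a\odot b=ab$, and the division $a\to_\Pi b$, which is $1$ if $a\le b$ and $b/a$ otherwise. A formula is \emph{product-free} if it contains neither $\odot$ nor $\to_\Pi$. The formula $\neg(a\to b)\to_\Pi\overline0$ has value $1$ if $a\le b$ and $0$ otherwise, so comparisons can be expressed. Every binary connective is given by at most two rational expressions, selected by a linear inequality. Its graph is defined by a Boolean combination of polynomial inequalities of degree at most two.

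The class $\ER$ consists of the problems reducible to the truth of existential sentences over the ordered field of the reals. The class $\sER$ is defined in the same way, except that the sentence may be exponentially long and is described, node by node, by a Boolean circuit \cite{ZBL23}. All reductions are polynomial-time and many-one. We rely on the following results.

\begin{enumerate}
\item[(A)] The classes $\ER$ and $\sER$ consist of the languages accepted by nondeterministic real RAMs in polynomial time \cite{EHM20} and in time $2^{\poly}$ \cite[Lemma 2]{BDLZ24}, respectively. These machines can guess real numbers, and perform arithmetic and comparisons at unit cost. Moreover, $\ER\subseteq\mathrm{PSPACE}$ \cite{Ca88} and $\mathrm{NEXP}\subseteq\sER\subseteq\mathrm{EXPSPACE}$ \cite{BDLZ24}.

\item[(B)] Consider an existential sentence with $\nu$ variables whose matrix is a Boolean formula of size $s$ in inequalities of degree at most $d$, where $d\geq2$. It can be decided with $(sd)^{O(\nu)}$ arithmetic operations and comparisons on its real coefficients. If the coefficients are integers of at most $\tau$ bits, it can be decided by a Turing machine in time $\tau^{O(1)}(sd)^{O(\nu)}$ \cite[Theorem 1.1]{Re92}.

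\item[(C)] If a polynomial of degree at most $d$, where $d\geq2$, in $\nu$ variables and with integer coefficients of at most $\tau$ bits has a real zero, then it has one of norm at most $2^{\tau d^{O(\nu)}}$ \cite{GV88}.
\end{enumerate}

We write $\ERPP$ for the class of languages accepted in polynomial time by nondeterministic real RAMs that may query a PP oracle on binary strings (see \cite{HMMP25} for such oracle classes). The class of their complements is $\ARPP$.

\section{Expectation Games}

In this section we recall the games of \cite{GM14}. We then introduce a family of two-player games in which each player tests the mixed strategy of the other.

\subsection{\L ukasiewicz Games with Expectations}

\begin{definition}[\cite{GM14}]
An Expectation Game on \L$^c_k$ has players $P_1,\dots,P_n$, and specifies for each $P_i$:
\begin{enumerate}
\item a finite non-empty set $\sfV_i$ of propositional variables, disjoint from those of the other players, whose valuations $\sfV_i\to L_k$ form her set $\sfS_i$ of pure strategies;
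\item a \emph{payoff} $\varphi_i$, which is an \L$^c_k$-formula in the variables of all the players;
\item a \emph{goal} $\Phi_i$, which is an $\lpii$-formula in the atoms $\sfE\varphi_1,\dots,\sfE\varphi_n$.
\end{enumerate}
\end{definition}

A \emph{profile} $\pi=(\pi_1,\dots,\pi_n)$ consists of a probability distribution on each $\sfS_i$. Profiles correspond to the models of \cite{GM14}. Let $e(\pi)\in[0,1]^n$ be the vector of the expected values of $\varphi_1,\dots,\varphi_n$ when the players draw their strategies independently. The atom $\sfE\varphi_j$ takes the value $e_j(\pi)$, so the goal of $P_i$ takes a value $\Phi_i(e(\pi))$. The profile is a \emph{Nash equilibrium} if
\[
\Phi_i(e(\pi_i',\pi_{-i}))\le\Phi_i(e(\pi))
\]
for every $i$ and every distribution $\pi_i'$ on $\sfS_i$.

The vectors that $P_i$ can reach by deviating form the convex hull of the points $e(s,\pi_{-i})\in\mathbb{R}^n$ with $s\in\sfS_i$. By Carath\'eodory's Theorem, we have:

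\begin{proposition}\label{car}
A player who has a profitable deviation has one supported on at most $n+1$ pure strategies.
\end{proposition}

\subsection{Testing Games}

Let $n=2$. We call $(u,v)=(2e_1-1,2e_2-1)\in[-1,1]^2$ the \emph{outcome} of a profile, and regard the goals as functions of the outcome. For a parameter $\gamma\in\{0,1\}$, put
\[
g_1(u,v)=\Big|u+\frac v2\Big|+\frac{\gamma v^2}{32}-\frac78,\qquad
g_2(u,v)=\Big|v-\frac u2\Big|+\frac{\gamma u^2}{32}-\frac78 .
\]
Both functions are convex and negative at the origin. They satisfy $g_2\circ\varrho=g_1$, where $\varrho(u,v)=(-v,u)$. Moreover,
\begin{equation}\label{disjoint}
\min(g_1,g_2)<0\quad\mbox{everywhere on }[-1,1]^2.
\end{equation}
To see this, let $h=u+v/2$ and $h'=v-u/2$, so that $h+2h'=5v/2$ and $2h-h'=5u/2$. The first identity when $hh'\ge0$, and the second otherwise, gives $3\min(|h|,|h'|)\le5/2$. Hence $\min(g_1,g_2)\le\frac56+\frac1{32}-\frac78<0$.

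\begin{definition}
The goals $\Phi_1,\Phi_2$ are \emph{$\gamma$-admissible} if each $\Phi_i-\frac12$ vanishes at the origin and has the same sign (negative, zero or positive) as $g_i$ at every other point of $[-1,1]^2$.
\end{definition}

\noindent\textbf{Example 1.} The polynomials
\begin{align*}
\Phi_1&=\frac12+\frac{u^2+v^2}{16}\left(\Big(u+\frac v2\Big)^2-\Big(\frac78-\frac{v^2}{32}\Big)^2\right),\\
\Phi_2&=\frac12+\frac{u^2+v^2}{16}\left(\Big(v-\frac u2\Big)^2-\Big(\frac78-\frac{u^2}{32}\Big)^2\right)
\end{align*}
map $[-1,1]^2$ into $[0,1]$ and are $1$-admissible. They can be defined without division. Indeed, each has the form $2^c(F^+-F^-)$, where $c$ is a natural number and each of $F^+,F^-$ is a polynomial in $e_1,e_2$ with non-negative dyadic coefficients of sum at most $1$. Such an expression can be written with $\chalf$, $\odot$, $\oplus$ and $\ominus$.\medskip

\noindent\textbf{Example 2.} For $\gamma=0$, let $\Phi_i$ be the truncation to $[0,1]$ of $\frac12+\max(4g_i,-|u|-|v|)$. These goals are $0$-admissible. As functions of $e_1,e_2$, they are continuous and piecewise linear, with integer slopes and constant terms in $\frac12\mathbb{Z}$. McNaughton's Theorem, applied with a third argument that is then set to $\chalf$, shows that they are defined by product-free formulas.\medskip

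We now describe the payoffs. Fix a finite set $D$ of \emph{data} and a symmetric matrix $B:D\times D\to\{-1,1\}$, extended bilinearly to distributions. Let $D_\bot=D\cup\{\bot\}$. For a distribution $y$ on $D_\bot$ and a function $f$ on $D_\bot$, we write $y[f]$ for the mean of $f$.

A \emph{test} is a pair of functions $a:D_\bot\to[-2,2]$ and $b:D_\bot\to\{0,1\}$, where $a$ has dyadic values and $b(\bot)=0$. A distribution $y$ \emph{passes} the test if $y[a]+\gamma\,y[b]^2\le0$. To the test we associate the map $T:D_\bot\to[-1,1]^2$ given by
\[
T(d)=\Big(\frac78+\frac{a(d)}{32}-\frac{b(d)}2,\ b(d)\Big).
\]
It satisfies
\begin{equation}\label{probe}
g_1(y[T])=\frac{y[a]+\gamma\,y[b]^2}{32}.
\end{equation}
Fix a finite family of tests that includes the test $y(\bot)\le0$. The associated maps, together with the two constant maps $T_\pm=(\pm\frac78,0)$, are called \emph{probes}.

An \emph{action} is a datum or a probe. For data $d,d'$ and probes $T,T'$, let
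\[
\begin{array}{ll}
Z(d,d')=B(d,d')\cdot(1,1),\qquad & Z(d,T')=\varrho\, T'(d),\\[2pt]
Z(T,d')=T(d'), & Z(T,T')=T(\bot)+\varrho\, T'(\bot).
\end{array}
\]
Since $T(\bot)$ is horizontal and $\varrho\, T'(\bot)$ is vertical, $Z=(Z_1,Z_2)$ takes its values in $[-1,1]^2$. Choose $\lambda$ so that all the numbers $2^{\lambda}(1+Z_i)/2$ are integers.

\begin{definition}
In the \emph{testing game}, each of the two players chooses an action and a string of $\lambda$ bits. Let $s,s'$ be the actions of $P_1,P_2$, and let $\ell\in\{0,\dots,2^\lambda-1\}$ be the number represented by the bitwise exclusive or of the strings. The payoff of $P_i$ is $1$ if $\ell<2^{\lambda}(1+Z_i(s,s'))/2$, and $0$ otherwise.
\end{definition}

The strings form a jointly controlled lottery in the sense of Aumann and Maschler \cite{AM95}; see \cite{Ia16} for related simulations of fractional payoffs in Boolean games. Call a mixed strategy \emph{fair} if its string is uniform and independent of its action. If at least one player is fair, then $\ell$ is uniform and independent of both actions, so the outcome is the mean of $Z$. The outcome is also the mean of $Z$ when both players use only data, since then $Z_i=\pm1$ and the payoffs do not depend on $\ell$.

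\begin{proposition}\label{testing}
Consider a testing game with $\gamma$-admissible goals.
\begin{enumerate}
\item If it has an equilibrium, then there are distributions $x,y$ on $D$ that pass all the tests and satisfy $B(x,y)=0$.
\item If a distribution $y$ on $D$ passes all the tests, $B(y,y)=0$, and $|B(d,y)|\le\frac12$ for all $d\in D$, then the game has an equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take an equilibrium. Let $x$ and $y$ be the distributions of the actions of $P_1$ and $P_2$, with every probe replaced by $\bot$. If $P_1$ deviates fairly to a probe $T$, the outcome is $y[T]+(0,\eta)$. Here $(0,\eta)$ collects the terms $\varrho\,T'(\bot)$ due to the probes of $P_2$, and does not depend on $T$. For the probes $T_\pm$ we have
\begin{equation}\label{wedge}
\max_\pm\, g_1\Big(\pm\frac78,\eta\Big)=\frac{|\eta|}2+\frac{\gamma\eta^2}{32}\ge0 .
\end{equation}
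Thus $P_1$ can obtain at least $\frac12$, and so $\Phi_1\ge\frac12$ at the equilibrium. If $P_2$ deviates fairly to $T$, the outcome is $\varrho(x[T]+(0,\eta'))$ for some $\eta'$ independent of $T$. As $g_2\circ\varrho=g_1$, we also get $\Phi_2\ge\frac12$.

By (\ref{disjoint}) and admissibility, the outcome of the equilibrium is the origin, where both goals equal $\frac12$. Consequently no deviation of $P_i$ reaches a point where $g_i>0$. Now (\ref{wedge}) gives $\eta=0$, and (\ref{probe}) shows that $y$ passes every test. The same holds for $x$. In particular $x(\bot)=y(\bot)=0$, so both players use only data and the outcome is $B(x,y)\cdot(1,1)$. Hence $B(x,y)=0$.

(2) Let both players play $y$ fairly. The outcome is the origin, and both goals equal $\frac12$. A pure deviation of $P_i$ to a datum gives an outcome $(c,c)$ with $|c|\le\frac12$, where $g_i\le\frac34+\frac1{128}-\frac78<0$. A deviation to $T_\pm$ gives $g_i=0$, and a deviation to any other probe gives $g_i\le0$ by (\ref{probe}). Since $g_i$ is convex, every mixed deviation gives $g_i\le0$, and therefore $\Phi_i\le\frac12$.
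\end{proof}

The proof is unaffected if an action is represented by several pure strategies.

\section{Complexity}

\begin{definition}
\textsc{Non-Emptiness} asks whether a given Expectation Game has a Nash equilibrium. \textsc{Membership} asks whether a given rational profile is a Nash equilibrium of a given Expectation Game.\footnote{The names are used as in the two complexity theorems of \cite{GM14}. They are interchanged in the definition that precedes those theorems.}
\end{definition}

Formulas are written as strings, without sharing of subformulas, and $k$ is written in unary. A mixed strategy is given by listing the pure strategies in its support, with their probabilities in binary. Our upper bounds for \textsc{Membership} therefore also apply when all the pure strategies are listed. The length of the input is denoted by $N$.

\subsection{The Existence of Equilibria}

The definition of an equilibrium quantifies universally over exponentially many real numbers. Proposition \ref{car} lets us replace this quantifier by a deterministic computation.

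\begin{proposition}\label{upper}
\textsc{Non-Emptiness} belongs to $\sER$.
\end{proposition}

\begin{proof}
There are $2^{\poly(N)}$ combinations of pure strategies. In exponential time, a real RAM can therefore guess a profile $\pi$ and compute all the values $c_i=\Phi_i(e(\pi))$ and all the vectors $e(s,\pi_{-i})$. It then runs through the $2^{\poly(N)}$ choices of a player $P_i$ and of $s_0,\dots,s_n\in\sfS_i$. For each choice, it decides whether there are weights $\mu_0,\dots,\mu_n\ge0$ of sum $1$ such that
\begin{equation}\label{dev}
\Phi_i\Big(\sum_{j=0}^n\mu_j\,e(s_j,\pi_{-i})\Big)>c_i .
\end{equation}
With a further variable for each subformula of $\Phi_i$, this is an existential sentence with real coefficients, of polynomial size and degree two. By (B), it is decided with $2^{\poly(N)}$ operations. The machine accepts if all these sentences are false. Proposition \ref{car} shows that this is correct, and (A) gives the claim.
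\end{proof}

For the lower bound we need equations whose solutions fit inside a probability distribution. A \emph{basic system} is a set of equations of the forms
\[
\xi_h=\tfrac1{16},\qquad \xi_h+\xi_j=\xi_l,\qquad \xi_h^2=\xi_j .
\]
A circuit \emph{describes} a system with indices in $\{0,1\}^r$ if, given a form and its indices, it decides whether that equation is present. The next proposition adapts the scaling argument of \cite[Lemma 8]{BDLZ24}.

\begin{proposition}\label{normal}
Let $\mathcal L\in\sER$. From a string $\sigma$ one can compute in polynomial time a circuit describing a basic system such that:
\begin{enumerate}
\item if $\sigma\in\mathcal L$, the system has a non-negative solution with $\sum_j\xi_j\le\frac18$;
\item if $\sigma\notin\mathcal L$, it has no non-negative solution.
\end{enumerate}
If $\mathcal L\in\ER$, such a system can be listed explicitly in polynomial time.
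\end{proposition}

\begin{proof}
Take the existential sentence to which $\sigma$ is reduced, and introduce a variable for each node. For a term, one equation relates this variable to those of its children, or to the variable or constant at a leaf. For a formula, the variable is a truth value $b$ with $b^2=b$, and the Boolean connectives are expressed by polynomials. For an atom $f\le f'$ we add, with a new variable $z$,
\[
b\,(f'-f-z^2)=0,\qquad (1-b)\big((f-f')z^2-1\big)=0 .
\]
The other atoms are Boolean combinations of at most two atoms of this form. Finally, we require the value at the root to be $1$.

Next, write every variable as a difference of two non-negative ones, move negative monomials to the other side, and name all intermediate results. This gives a system in $V\le2^{\poly(|\sigma|)}$ variables, with equations $x=1$, $x+y=z$ and $xy=z$, that has a non-negative solution exactly when $\sigma\in\mathcal L$. It has $O(V^3)$ equations. Substitute a square for each variable and apply (C) to the sum of the squares of the equations. If the system has a non-negative solution, it thus has one with entries at most $K=2^{2^{cV}}$, for an absolute constant $c$.

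Let $H=c'V$, for an integer constant $c'$ to be chosen. Add the equations $\delta_0=\frac1{16}$ and $\delta_h^2=\delta_{h+1}$ for $h<H$, and put $\delta=\delta_H=2^{-2^{H+2}}$. Replace the previous equations by $x=\delta$, $x+y=z$ and $xy=\delta z$, respectively. This multiplies their solutions by $\delta$. We express $x=\delta$ by $x+o=\delta$ and $o+o=o$, with a new variable $o$. The equation $xy=\delta z$ is equivalent to
\[
(x+y)^2+\delta^2+z^2=(\delta+z)^2+x^2+y^2 ,
\]
which splits into a constant number of basic equations with non-negative intermediate results.

In the scaled solution, the $\delta_h$ have sum less than $\frac1{15}$. There are $O(V^3)$ other variables, each of size $O(\delta K)$ once $\delta K\le1$. For $c'$ large enough, the total is at most $\frac18$. Indices that are not used receive the value $0$.

Apart from the chain of the $\delta_h$, each step replaces one node or equation by a constant number of equations. We name each new variable after the node or equation that produced it, and arrange that every new equation mentions such a variable. The presence of a given equation is then decidable in time polynomial in $|\sigma|$, which yields the circuit. If the sentence is explicit, $V$ is polynomial and the whole system can be listed.
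\end{proof}

We turn such a system, described by a circuit $C$, into a testing game with $\gamma=1$. The data are
\[
D=\{\alpha,\beta,\omega\}\cup\{t_j,q_j : j\in\{0,1\}^r\}.
\]
The probability of $t_j$ will represent $\xi_j$, and that of $q_j$ will represent $2\xi_j^2$. Let $\chi(\alpha)=\chi(\beta)=-1$, and let $\chi=1$ on the other data. We put $B(d,d')=\chi(d)\chi(d')$, with the exceptions
\[
B(\alpha,q_j)=B(q_j,\alpha)=1,\qquad B(t_j,t_j)=-1\qquad\mbox{for all }j .
\]
The tests express the following conditions on a distribution $y$:
\begin{enumerate}
\item[(i)] $y(\bot)\le0$ and $y(\alpha)=y(\beta)=\frac14$;
\item[(ii)] $y(t_j)^2\le\frac12y(q_j)$ for every $j$;
\item[(iii)] $y(t_h)=\frac1{16}$, $\ y(t_h)+y(t_j)=y(t_l)$, or $\frac12y(q_h)=y(t_j)$, for each equation of the system, according to its form.
\end{enumerate}
For (ii), $b$ is the indicator of $t_j$ and $a$ is $-\frac12$ times the indicator of $q_j$. All the other tests have $b=0$. An equality needs two tests, and a constant term is added to all the values of $a$. In every case $|a|\le2$.

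\begin{proposition}\label{correct}
With $1$-admissible goals, this testing game has an equilibrium if and only if $\sigma\in\mathcal L$.
\end{proposition}

\begin{proof}
If $y$ satisfies (i), then $\chi$ has mean zero under $y$. Hence
\begin{equation}\label{rows}
\begin{array}{ll}
B(\alpha,y)=2\sum_jy(q_j),\qquad & B(\beta,y)=B(\omega,y)=0,\\[3pt]
B(q_j,y)=\frac12, & B(t_j,y)=-2y(t_j).
\end{array}
\end{equation}
If $x$ also satisfies (i), it follows that
\begin{equation}\label{tight}
B(x,y)=\sum_j\Big[\Big(\tfrac12x(q_j)-x(t_j)^2\Big)+\Big(\tfrac12y(q_j)-y(t_j)^2\Big)+\big(x(t_j)-y(t_j)\big)^2\Big].
\end{equation}

Suppose that there is an equilibrium, and take $x,y$ from Proposition \ref{testing}(1). By (ii), the three terms in each summand of (\ref{tight}) are non-negative. Since $B(x,y)=0$, they all vanish, and so $\frac12y(q_j)=y(t_j)^2$ for every $j$. By (iii), the numbers $\xi_j=y(t_j)$ form a non-negative solution. Thus $\sigma\in\mathcal L$.

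Conversely, let $\xi$ be a non-negative solution of sum at most $\frac18$. Put $y(\alpha)=y(\beta)=\frac14$, $y(t_j)=\xi_j$ and $y(q_j)=2\xi_j^2$. Since $\sum_jy(q_j)\le\frac1{32}$, these numbers have sum less than $1$, and we give the remaining probability to $\omega$. Then $y$ passes all the tests, (\ref{tight}) gives $B(y,y)=0$, and (\ref{rows}) gives $|B(d,y)|\le\frac12$ for all $d$. Proposition \ref{testing}(2) provides an equilibrium.
\end{proof}

\begin{proposition}\label{formulas}
For every fixed $k\ge1$, payoff formulas on \L$^c_k$ for this testing game can be computed from $C$ in polynomial time.
\end{proposition}

\begin{proof}
The actions fall into a constant number of kinds: the five kinds of data, the probes $T_\pm$, and the forms of inequality in (i)--(iii). An action is determined by its kind and at most three indices. Each player controls bits for a kind, for three indices, for the gates of $C$, and for her lottery string.

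A code for a probe from (iii) is valid only if its gate bits form an accepting computation of $C$ on the corresponding equation. This is a conjunction of one condition of constant size for each gate. Invalid codes are read as $\omega$, and unused fields are ignored. Thus every code represents an action, and every action has a code.

The value of $Z$ depends only on the kinds of the two actions and on which of the six indices are equal. There is a constant number of such cases, and each is recognised by a Boolean formula of polynomial size. In each case the payoff compares $\ell$ with a constant, which takes a formula of size $O(\lambda^2)$. Here $\lambda$ is itself a constant. The disjunction over the cases gives $\varphi_i$. For $k>1$, we substitute $kp$ for every variable $p$.
\end{proof}

Further players, with constant goals and variables that occur in no payoff, do not affect the existence of an equilibrium. From Propositions \ref{upper}--\ref{formulas} and Example 1, we obtain our main result:

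\begin{theorem}\label{main}
\textsc{Non-Emptiness} is $\sER$-complete. It remains so for every fixed $k\ge1$ and every fixed number $n\geq2$ of players. For $n=2$, hardness holds with payoffs in $\{0,1\}$ and the fixed polynomial goals of Example 1.
\end{theorem}

In particular, the problem is in EXPSPACE and is NEXP-hard, so it has no polynomial-time algorithm. It belongs to NEXP if and only if $\sER=\mathrm{NEXP}$.

The construction also applies to games in normal form with two objectives, in which utilities are evaluated at the expected payoff vector, as in \cite{RMZRN20}. For an explicit basic system, the table $Z$ has polynomial size. We may use it directly as the common payoff vector, and Propositions \ref{testing} and \ref{correct} then hold without the lottery. In the other direction, the algorithm of Proposition \ref{upper} examines polynomially many triples of actions, and for fixed goals each triple gives a sentence of constant size. Therefore:

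\begin{theorem}
Let a two-player game be given by an explicit table of rational vectors in $[-1,1]^2$, and let $P_i$ maximise the polynomial $\Phi_i$ of Example 1 at the expected vector. Deciding whether such a game has a Nash equilibrium is $\ER$-complete.
\end{theorem}

\subsection{Product-Free Goals}

The quadratic tests above use the curvature of the goals. We now show that two players with product-free goals cannot give the same lower bound, unless $\sER=\mathrm{NEXP}$.

\begin{proposition}\label{pfupper}
For two players with product-free goals, \textsc{Non-Emptiness} belongs to {\rm NEXP}.
\end{proposition}

\begin{proof}
Let $\mathcal A_N$ be the set of the $O(N^3)$ affine functions of $(e_1,e_2)$ with coefficients in $\frac12\mathbb{Z}\cap[-N,N]$. Addition distributes over $\max$ and $\min$, and a change of sign exchanges them. By induction, a product-free formula of length at most $N$ is thus obtained from members of $\mathcal A_N$ by $\max$ and $\min$. On $[0,1]^2$ we can then write
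\[
\Phi_i=\max_{\Lambda\in\mathcal F_i}\ \min_{F\in\Lambda}F
\]
for a family $\mathcal F_i$ of non-empty subsets of $\mathcal A_N$. The lines $F=F'$ cut the square into polynomially many open cells. On each cell the order of $\mathcal A_N$ is constant, so a single $\Lambda$ attains the maximum throughout it. By continuity, it suffices to keep one $\Lambda$ for each cell. We guess such families of polynomial size, and verify the two identities in exponential time by (B).

Fix a mixed strategy $y$ of $P_2$, a number $c_1$, and $\Lambda\in\mathcal F_1$. By the Minimax Theorem, $\min_{F\in\Lambda}F(e(x',y))\le c_1$ holds for all mixed strategies $x'$ if and only if some convex combination $F_\Lambda$ of the members of $\Lambda$ satisfies
\begin{equation}\label{lin}
F_\Lambda(e(s,y))\le c_1\quad\mbox{for all }s\in\sfS_1 .
\end{equation}
The same holds with the players exchanged. A \emph{parameter} $\theta$ consists of a point $e^*\in[0,1]^2$, the numbers $c_i=\Phi_i(e^*)$, and the weights of one convex combination for each member of $\mathcal F_1$ and each member of $\mathcal F_2$. It has polynomially many coordinates. Let $Y(\theta)$ be the polytope of the mixed strategies $y$ that satisfy (\ref{lin}) for all $\Lambda\in\mathcal F_1$, and define $X(\theta)$ symmetrically. The coefficients of their defining constraints are affine in $\theta$. An equilibrium exists if and only if there are $\theta$, $x\in X(\theta)$ and $y\in Y(\theta)$ with $e(x,y)=e^*$.

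Given such $\theta,x,y$, apply Carath\'eodory's Theorem to the planar image of $X(\theta)$ under $e(\cdot,y)$. It lets us replace $x$ by a convex combination of three vertices of $X(\theta)$, without changing $e(x,y)$. With the new $x$ fixed, we do the same for $y$.

For each of the six vertices, we guess a square subsystem of constraints that determines it when they are read as equations. By Cramer's rule, the coordinates of the vertex are quotients of polynomials in $\theta$, with a common denominator, whose degrees and coefficient lengths are $2^{\poly(N)}$. As $\theta$ has polynomially many coordinates, these polynomials have $2^{\poly(N)}$ monomials and can be computed in exponential time by interpolation.

It remains to decide whether there are a parameter $\theta$ and two triples of convex weights such that the six denominators are non-zero, the six points lie in their polytopes, and the resulting $x,y$ satisfy $e(x,y)=e^*$. We clear the denominators using even powers. The resulting existential sentence has polynomially many variables, and its size, degree and coefficient lengths are $2^{\poly(N)}$. By (B), a Turing machine decides it in exponential time.
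\end{proof}

\begin{proposition}\label{pflower}
For every fixed $k\geq1$, \textsc{Non-Emptiness} is {\rm NEXP}-hard for two players with the goals of Example 2.
\end{proposition}

\begin{proof}
We reduce from the satisfiability of a 3-CNF formula whose variables are indexed by $\{0,1\}^r$ and whose clauses are recognised by a circuit. This problem is NEXP-complete \cite{PY86}. Let $\gamma=0$ and $\mu=2^{-r-3}$. Keep $D$, $B$ and the tests (i). Replace (ii) by the linear conditions
\[
y(t_j)\le\mu,\qquad \tfrac12y(q_j)=\mu\,y(t_j).
\]
Give the $j$-th positive literal the value $y(t_j)$, and its negation the value $\mu-y(t_j)$. Replace (iii) by the conditions that the literals of each clause have total value at least $\mu$, scaled by $\frac12$ so that $|a|\le2$.

The new conditions imply (ii). If there is an equilibrium, Proposition \ref{testing}(1) and (\ref{tight}) therefore give $y(t_j)^2=\mu\,y(t_j)$ for all $j$. Hence $y(t_j)/\mu\in\{0,1\}$, and these values satisfy all the clauses. Conversely, a satisfying assignment multiplied by $\mu$ is a vector $\xi$ of sum at most $\frac18$. The distribution built from $\xi$ in the proof of Proposition \ref{correct} passes the new tests and meets the conditions of Proposition \ref{testing}(2). The payoff formulas are constructed as in Proposition \ref{formulas}, now with $\lambda=r+O(1)$.
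\end{proof}

Together, the two propositions give:

\begin{theorem}\label{pf}
For two players with product-free goals, \textsc{Non-Emptiness} is {\rm NEXP}-complete. Hardness holds for every fixed $k\ge1$ and a fixed pair of goals.
\end{theorem}

\subsection{Checking an Equilibrium}

Checking a profile involves two tasks. Computing its expectations is a counting problem, and searching for a better mixed strategy is a problem over the reals. We show that both are unavoidable when the number of players is unbounded.

\begin{proposition}\label{memupper}
\textsc{Membership} belongs to $\ARPP$. For every fixed number of players, it belongs to {\rm coNP}.
\end{proposition}

\begin{proof}
Let $d_j$ be a common denominator of the probabilities in $\pi_j$. A uniform integer $a_j\in\{1,\dots,d_j\}$ selects a strategy with distribution $\pi_j$, by means of the cumulative probabilities. The number $k\,d_1\cdots d_n\,e_h(\pi)$ counts the tuples $(a_0,\dots,a_n)$ in which $a_0$ is a positive integer and $a_0/k$ is at most the value of $\varphi_h$ at the selected strategies. It is thus a $\#$P function, and can be computed in polynomial time with a PP oracle. The same applies to $e(s,\pi_{-i})$. To refute an equilibrium, a real RAM guesses $i$, the strategies $s_0,\dots,s_n$ and their weights. It then computes the required expectations and checks (\ref{dev}). This is correct by Proposition \ref{car}.

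For fixed $n$, the expectations can be computed in polynomial time by summing over the supports. Since $\Phi_i$ is written as a tree, $c_i=\Phi_i(e(\pi))$ is a rational of polynomial length. Guess $i$ and $s_0,\dots,s_n$, and guess for each occurrence of a connective in $\Phi_i$ which of its rational expressions applies. Each subformula becomes a quotient of polynomials in the $n+1$ weights, with polynomially bounded degrees and coefficient lengths. By induction, the denominators are positive wherever the guessed cases apply. The guessed cases and (\ref{dev}) thus form an existential sentence of polynomial size and degree in a fixed number of variables. By (B), it is decided in polynomial time.
\end{proof}

\begin{proposition}\label{memlower}
For every fixed $k\ge1$, \textsc{Membership} is $\ARPP$-hard, and it is {\rm coNP}-hard for every fixed number of players.
\end{proposition}

\begin{proof}
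For the second claim, take a Boolean formula $\psi$ and a new variable $p_0$. Let $P_1$ control $p_0$ and the variables of $\psi$, with $\varphi_1=p_0\land\psi$ and $\Phi_1=\sfE\varphi_1$, after substituting $kp$ for each variable $p$. Any other players have constant goals. Setting all variables to $0$ is an equilibrium exactly when $\psi$ is unsatisfiable.

For the first claim, let $\mathcal L\in\ERPP$. By padding, we may assume that the number and the length of the queries depend only on the length of the input $\sigma$. A \emph{transcript} $w$ is a list of queries and answers. Let $\mathcal L'$ be the set of pairs $(\sigma,w)$ for which the machine has an accepting run that asks the queries in $w$ and is given the answers in $w$. Then $\mathcal L'\in\ER$ by (A), and
\begin{equation}\label{transcript}
\sigma\in\mathcal L\iff (\sigma,w)\in\mathcal L'\mbox{ for some $w$ whose answers are all correct.}
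\end{equation}

Fix $\sigma$. By Proposition \ref{normal}, each $w$ yields a basic system that has a solution in $[0,1]^V$ exactly when $(\sigma,w)\in\mathcal L'$, where $V$ is polynomial and can be taken independent of $w$. We construct a circuit $C'$ of polynomial size that has input $w$ and, for each of the $O(V^3)$ possible equations, an output saying whether that equation is present. Player $P_1$ controls a variable for each input and gate of $C'$, and further variables $p_0,\dots,p_V$.

The correct answer to the $h$-th query is positive exactly when a certain circuit of polynomial size accepts $(w,\rho)$ for more than half of the strings $\rho$. Let this circuit have $\nu_h$ gates. Let $\psi_h(w,\rho,\rho')$ be the Boolean formula saying that the $\nu_h$ bits $\rho'$ are its gate values on $(w,\rho)$, and that it accepts. For uniform $\rho,\rho'$, the correct answer is positive exactly when $\psi_h$ holds with probability greater than $2^{-\nu_h-1}$.

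We give each bit of these strings $\rho,\rho'$ to a separate player. We add players with unused variables until every $\psi_h$ and every variable of $P_1$ can be assigned to some player as her payoff. All players except $P_1$ have the goal $\overline0$. The goal $\Phi_1$ has value $1$ if the following conditions hold, and $0$ otherwise:
\begin{enumerate}
\item[(a)] $\sfE p_0=1$;
\item[(b)] the expectations of the variables of $C'$ lie in $\{0,1\}$ and form a computation of $C'$;
\item[(c)] $\sfE p_1,\dots,\sfE p_V$ satisfy every equation that this computation declares present;
\item[(d)] for each $h$, the $h$-th answer in its input is positive exactly when $\sfE\psi_h>2^{-\nu_h-1}$.
\end{enumerate}
This is an $\lpii$-formula of polynomial size. Indeed, comparisons are definable, sums can be compared after halving both sides, and $2^{-\nu_h-1}$ is a product of copies of $\chalf$.

Consider the profile in which $P_1$ sets all her variables to $0$, and each other player chooses $0$ or $1$ with equal probability. Here $\Phi_1=0$, so the profile fails to be an equilibrium exactly when $P_1$ can satisfy (a)--(d). If she can, then (b) forces her to choose one transcript $w$ with probability $1$. By (c), $(\sigma,w)\in\mathcal L'$, and by (d) the answers in $w$ are correct. Conversely, given such a $w$ and a solution $\xi\in[0,1]^V$ of its system, she plays the computation of $C'$ on $w$ and sets $p_0=1$. For $j\geq1$, she sets $p_j=1$ with probability $\xi_j$ and $p_j=0$ otherwise. This satisfies (a)--(d). By (\ref{transcript}), the profile is an equilibrium if and only if $\sigma\notin\mathcal L$.
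\end{proof}

We have thus proved:

\begin{theorem}\label{mem}
For profiles given by listing their supports and probabilities, \textsc{Membership} is $\ARPP$-complete. For every fixed number of players, it is {\rm coNP}-complete. Both statements also hold for every fixed $k\ge1$.
\end{theorem}

By (\ref{transcript}) and (A), $\ARPP\subseteq\mathrm{PSPACE}$, so the bound of \cite{GM14} is a special case. Two recent preprints \cite{Me26,OA26} place $\ER$ in the counting hierarchy, whose levels are $\mathrm{C}_0\mathrm{P}=\mathrm{P}$ and $\mathrm{C}_{h+1}\mathrm{P}=\mathrm{PP}^{\mathrm{C}_h\mathrm{P}}$. None of our theorems depends on them. If we use the inclusion $\ER\subseteq\mathrm{BPP}^{\mathrm{C}_3\mathrm{P}}$ of \cite[Theorem 2]{Me26}, then \textsc{Membership} belongs to $\mathrm{C}_4\mathrm{P}$. In fact, the condition on $w$ in (\ref{transcript}) can then be tested with a $\mathrm{C}_3\mathrm{P}$ oracle and error less than $2^{-|w|-2}$. Run on a uniformly random $w$, this test accepts with probability greater than $2^{-|w|-1}$ exactly when $\sigma\in\mathcal L$. Hence $\ERPP\subseteq\mathrm{C}_4\mathrm{P}$, and the latter class is closed under complement.

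\section{Extensions and Future Work}

Our lower bound for existence depends on the goals only through the signs of $\Phi_i-\frac12$. It therefore also holds for the discontinuous $1$-admissible goals with values in $\{0,\frac12,1\}$, which are definable by comparisons. For those goals, a profile from which no player can gain $\frac12$ or more is already an equilibrium. Deciding the existence of an $\varepsilon$-equilibrium is then $\sER$-hard for every fixed $0\le\varepsilon<\frac12$.

Several questions remain open. Games with affine goals always have an equilibrium by Nash's Theorem, while polynomial goals of degree six give the full complexity of Theorem \ref{main}. We do not know the least degree for which this happens with two players. More generally, Theorems \ref{main} and \ref{pf} suggest classifying fixed pairs of goals by the complexity of their existence problem. Finally, our reduction uses the independence of the players in the identity (\ref{tight}), so it does not settle the question on correlated equilibria raised in \cite{GM14}.

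\end{document}
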